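# Learning Bayesian Network Queries from Noisy Labels When the Whole Structure Is Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative learning with a Bayesian network (BN) can fail when the model lacks nodes or edges of the network that generated the data. We show that the query can be learned even when all of the structure is missing. Suppose the data-generating BN has bounded pathwidth and bounded cardinalities, and its $n$ evidence nodes have no hidden parents. Then its query can be learned to error $\varepsilon$, under any product distribution, in time $\exp(\mathrm{polylog}(n/\varepsilon))$. The learner picks hard evidence and sees only a sampled value of the query node. No faithfulness, positivity or genericity is assumed. A special case is a quasi-polynomial membership-query algorithm for constant-width read-once branching programs with an unknown variable order. The proof rests on a new anti-concentration inequality, under which bounded functions of constant width behave like polynomials of polylogarithmic degree. The learned function can be placed on a fixed chain of binary nodes in a Testing Bayesian Network.

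## 1. Introduction

Testing Bayesian Networks (TBNs) choose their conditional probability tables (CPTs) according to the evidence, which makes their queries universal approximators (Choi et al., 2018). Shen et al. (2019) proposed them for learning with incomplete models, where labels come from a BN whose nodes and edges are partly unknown. Huang & Darwiche (2021) then identified cases in which evidence-dependent CPTs repair such modeling errors completely. These results say what a model can represent. They leave open whether the data-generating query can be *found* efficiently, and how much of its structure must be known.

For chain-like models, existing guarantees depend on knowing the order of the variables. Given that order, one can learn decision diagrams and weighted automata from queries (Gavaldà & Guijarro, 1995; Beimel et al., 2000), and hidden Markov models from conditional samples (Liu & Moitra, 2025). Finding the best order is NP-hard, although it can be done for generic parameters (Bhargava et al., 2024; Chen et al., 2024). Cohen (2026) studies the recovery of tree structure from copies of a quantum state.

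When only labels are available and the order is unknown, worst-case algorithms exist for special cases such as read-once formulas (Angluin et al., 1993). The general tools do not apply. Fourier methods (Kushilevitz & Mansour, 1993) miss the inner product function, and the learner of Carmosino et al. (2016) for $\mathrm{AC}^0[p]$ does not cover counting modulo 6. Both functions are queries of BNs with constant pathwidth.

We give a quasi-polynomial learner for BNs of bounded pathwidth whose evidence nodes have no hidden parents. It is told nothing about the hidden nodes, the edges or the order, and each label is a single random bit. We know of no earlier quasi-polynomial algorithm even for the noiseless Boolean case.

The learner looks for a balanced cut of low rank by testing small determinants, one pair of variables at a time. Such tests are sound only where a certain pivot determinant is not too small. Hard evidence can make the pivot zero, while typical soft evidence can make it too small to estimate. Our main insight is that *nearly hard* evidence avoids both problems: a pivot that is noticeable once in a while is then quasi-polynomially large almost always.

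Section 2 defines the learning problem. Section 3 presents the anti-concentration inequality, and Section 4 uses it to find cuts. Section 5 gives the learner. Section 6 is a case study on chains of testing nodes, and Section 7 concludes. All proofs are in Appendix A.

## 2. Queries and Their Width

### 2.1. Labeled Examples

Consider a BN with binary evidence nodes $E_1,\dots,E_n$, a query node $Q$ and any number of hidden nodes. We assume that every parent of an evidence node is an evidence node. This holds for evidence on roots, and in both examples of Shen et al. (2019, Section 5). The query is then

$$f(\mathbf e)=P(q\mid\mathbf e)=\sum\prod\theta_{x|\mathbf u}. \tag{1}$$

The product ranges over the non-evidence nodes, and the sum over their instantiations with $Q=q$. Without the assumption on parents, the right side of (1) is the probability of $q$ under the intervention $do(\mathbf e)$, and our results apply to that function.

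The learner may choose any $\mathbf e\in\{0,1\}^n$ and receive a *label*, which is a fresh random bit with mean $f(\mathbf e)$.

We extend $f$ multi-linearly to $\lambda\in[0,1]^n$. That is, $f(\lambda)$ is the mean of $f(\mathbf e)$ when the $e_i$ are independent bits with means $\lambda_i$. We call $\lambda$ *soft evidence*, which agrees with the usual notion when the evidence nodes are roots with uniform priors. The learner can simulate a label at $\lambda$ by first drawing $\mathbf e$.

Labels are much weaker than exact evaluations. For parity, $|f(\lambda)-\frac12|=\frac12\prod_i|1-2\lambda_i|$, which is exponentially small at most $\lambda$.

### 2.2. Width

Let $[n]=\{1,\dots,n\}$. Given a *cut* $S\subseteq[n]$, we write $\lambda=(u,v)$, where $u$ is the evidence on $S$ and $v$ is the rest.

**Definition 1** *A function $g$ on $[0,1]^n$ has rank at most $r$ across $S$ iff $g(u,v)=\sum_{k=1}^r a_k(u)b_k(v)$ for some functions $a_k,b_k$. It has width at most $r$ iff, for some order of the variables, it has rank at most $r$ across every prefix.*

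Let $\mathcal F_r$ be the class of multi-linear functions with values in $[0,1]$ and width at most $r$. This class is closed under fixing variables. It contains the Boolean functions computed by oblivious read-once branching programs of width $r$, in any order. It also contains the queries we want to learn.

**Proposition 1** *If the moral graph of a BN has pathwidth $w$ and every node has at most $c$ states, then its query (1) is in $\mathcal F_r$ for $r=c^{w+1}$.*

From now on $r$ is a known constant, and the constants in $O(\cdot)$ may depend on it. We use $\|\cdot\|$ for the spectral norm and $\sigma_k$ for the $k$-th largest singular value. For an $r\times r$ matrix, $\sigma_{r+1}=0$.

## 3. Anti-Concentration under Soft Evidence

A polynomial of low degree is rarely much smaller than its typical size (Carbery & Wright, 2001). A query can have degree $n$, for which that principle loses an exponential factor. We show that width can take the place of degree.

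### 3.1. Products of Matrices

We start by writing a function of small width as a product in which nothing grows.

**Proposition 2** *Let $g\neq0$ be continuous, with $|g|\le1$ and rank at most $r$ across every prefix of $1,\dots,n$. There are $r\times r$ matrices $M_i(\lambda_i)$ and a number $\kappa\in[-1,1]$ such that $g(\lambda)=\kappa\,(M_1(\lambda_1)\cdots M_n(\lambda_n))_{11}$, and every product of consecutive factors has norm at most $r$.*

For an interval $B\subseteq[n]$, let $M_B(\lambda)$ be the product of its factors.

The next proposition expresses many changes to a product in terms of few changes. It requires the changed factors to be separated by matrices whose rank survives in the whole product. Exact statements of this kind, for invertible factors, are known as rank concentration (Agrawal et al., 2015).

**Proposition 3** *For every $r$ and $c\in(0,1]$, there is a constant $a$ with the following property. Let $m\ge1$, $0<\varepsilon\le\frac12$ and $0\le k\le r$. For $H\subseteq[m]$, consider the product of $r\times r$ matrices*

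$$\Pi(H)=P_0X_1P_1\cdots X_mP_m,\qquad X_j=\begin{cases}Y_j&\text{if } j\in H\\ Z_j&\text{otherwise.}\end{cases}$$

*Suppose that:*

- *every product of consecutive factors in every $\Pi(H)$ has norm at most $r$;*
- *$\sigma_{k+1}(P_j)\le(\varepsilon/m)^a$ for all $j$;*
- *$k=0$ or $\sigma_k(\Pi(\emptyset))\ge c$.*

*Then $\Pi([m])$ is within $\varepsilon$ of a combination $\sum_{|H|\le r^2}c_H\Pi(H)$ with $\sum_H|c_H|\le(m/\varepsilon)^a$.*

We call $\sum_H|c_H|$ the *weight* of the combination.

### 3.2. From Few Changes to Anti-Concentration

**Definition 2** *Given evidence vectors $z$ and $y$, an interval $B$ is $(D,\varepsilon)$-local iff $M_B(y)$ is within $\varepsilon$ of a combination of matrices $M_B(h)$ of weight at most $e^D$, where each $h$ is obtained from $z$ by copying at most $D$ coordinates from $y$.*

For random evidence, locality holds with no assumption on singular values.

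**Proposition 4** *For every $r$, there is a constant $C$ with the following property. Let $L\ge\max(2,\log n)$, and draw $z$ and $y$ independently from one product distribution. With probability at least $1-e^{-L}$, the interval $[n]$ is $(L^C,e^{-L})$-local.*

The proof is an induction on the number of dimensions that survive along an interval. Its block structure is in the spirit of factorization forests (Simon, 1990) and of the inductions on width used for unordered branching programs (Chattopadhyay et al., 2018).

Hence, if $g$ is noticeable at $y$, it is also noticeable a few coordinates away from $z$. On those few coordinates, $g$ is a polynomial of low degree. This gives the following inequality.

**Theorem 1** *For every $r$, there is a constant $C$ with the following property. Let $g$ be a polynomial of width at most $r$ and degree at most $r$ in each variable, with $|g|\le1$ on $[0,1]^n$. Let $L\ge\max(2,\log n)$, and let $\lambda_1,\dots,\lambda_n$ be independent, with densities at most $e^L$ on $[0,1]$. Then*

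$$\Pr\big(|g(\lambda)|\ge e^{-L}\big)\ge e^{-L}\quad\Longrightarrow\quad\Pr\big(|g(\lambda)|\ge e^{-L^C}\big)\ge1-e^{-L}.$$

The bound on width is needed. Let each $\lambda_i$ lie within $n^{-2}$ of a uniform bit. The multi-linear extension of majority is then close to $1$ about half of the time, yet it is $e^{-\Omega(\sqrt n)}$ with constant probability.

## 4. Finding a Cut

In this section, $f\in\mathcal F_r$ has $n\ge10$ variables and $\tau\le1/n$ is a tolerance. Evidence is drawn from a product distribution $\nu$ whose marginal densities are at most $1/\tau$.

**Definition 3** *A cut $S$ is simple iff some function $\tilde f$ of rank at most $r$ across $S$ satisfies $\Pr_\nu(|f-\tilde f|>\tau)\le\tau$.*

### 4.1. Frames

We detect rank through small determinants.

**Definition 4** *A frame of size $k$ on $(I,J)$ consists of disjoint sets $I,J\subseteq[n]$, each with at most $k$ elements, together with hard instantiations $\alpha_1,\dots,\alpha_k$ of $I$ and $\beta_1,\dots,\beta_k$ of $J$. Entry $(a,b)$ of its matrix $G(\lambda)$ is the value of $f$ at $\lambda$ overwritten by $\alpha_a$ and $\beta_b$. Its strength is $\mathbb E_\nu|\det G(\lambda)|$.*

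We use thresholds $1=\theta_0\ge\theta_1\ge\dots\ge\theta_{r+1}$, to be chosen below. There are $n^{O(1)}$ frames of size at most $r+1$. We estimate all their strengths from labels, and call the estimates *accurate* if every error is at most $\theta_{r+1}/2$. A frame of size $k$ is *strong* if its estimate is at least $\theta_k$. The frame of size $0$ has determinant $1$ and is always strong.

### 4.2. Certified Cuts

**Definition 5** *A strong frame of size $k\le r$ on $(I,J)$ certifies a cut $S$ iff $I\subseteq S$, $J\cap S=\emptyset$, and there is no strong frame of size $k+1$ on $(I\cup\{i\},J\cup\{j\})$ for any $i\in S$ and $j\notin S$.*

This condition examines one pair $i,j$ at a time. With exact arithmetic and $k=1$, it is the test of Shpilka & Volkovich (2010) for splitting a multi-linear polynomial into two factors. Theorem 1 makes it sound for every $k$, and for estimated strengths.

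**Proposition 5** *The thresholds can be chosen, depending only on $r$ and $\tau$, so that $\log(1/\theta_{r+1})\le\log^{O(1)}(1/\tau)$ and the following holds. If the estimates are accurate, then every certified cut with two nonempty sides is simple.*

The cuts certified by one frame are closed sets of a directed graph, so a balanced one is easy to find.

**Theorem 2** *There is an algorithm that uses labels, runs in time $\exp(\log^{O(1)}(1/\tau))$, and returns a cut with at most $4n/5$ variables on each side. The cut is simple with probability at least $1-\tau$.*

This cut need not be a prefix of the true order, which the labels may not even determine.

## 5. Learning with No Model

### 5.1. The Learner

A simple cut reduces $f$ to restrictions of $f$ with fewer variables. Recombining these restrictions by linear algebra would magnify their errors, so we use nearest neighbors.

With fewer than ten variables, the learner estimates $f$ at all hard evidence and interpolates. Otherwise, it takes the following steps, where $N=\tau^{-O(1)}$.

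1. Find a cut $S$ using Theorem 2.
2. Draw evidence $u^1,\dots,u^N$ on $S$ and $v^1,\dots,v^N$ on its complement, independently from $\nu$.
3. Estimate each $f(u^a,v^b)$ by an average $y_{ab}$ of labels.
4. Recursively learn $g_b\approx f(\cdot,v^b)$ and $h_a\approx f(u^a,\cdot)$ for all $a$ and $b$.
5. Return the function $(u,v)\mapsto h_{a(u)}(v)$, where $a(u)$ minimizes $\sum_b|g_b(u)-y_{ab}|$.

Running this procedure on slightly softened evidence gives our main result.

**Theorem 3** *For every $r$, there are a constant $C$ and a randomized algorithm with the following property. Let $f\in\mathcal F_r$ have $n\ge2$ variables, let $0<\varepsilon\le\frac12$, and let $\mu$ be any product distribution on hard or soft evidence. Given samples from $\mu$ and labels at hard evidence of its choice, the algorithm runs in time $\exp(\log^C(n/\varepsilon))$. It returns a function $\hat f$, computable in the same time, with*

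$$\mathbb E\,|\hat f(\lambda)-f(\lambda)|\le\varepsilon.$$

*The expectation is over $\lambda\sim\mu$, the labels and the random choices of the algorithm.*

**Corollary 1** *Queries (1) of BNs with bounded pathwidth and bounded cardinalities are learnable in quasi-polynomial time under product distributions, with no knowledge of their structure. The same holds for oblivious read-once branching programs of constant width and unknown order, given membership queries.*

### 5.2. The Role of the Assumptions

The learner must be able to choose its evidence, unless there is a major advance on learning parity with noise. Noisy parities lie in $\mathcal F_2$, and the best known algorithms for learning them from random examples take time $2^{O(n/\log n)}$ (Blum et al., 2003).

The error must be measured on average. The indicator of one secret instantiation lies in $\mathcal F_1$, and locating that instantiation takes $\Omega(2^n)$ labels.

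## 6. A Case Study: Testing Chains

A testing node stores two distributions and a threshold for each state of its parents. It uses the first distribution if the posterior of that state, given evidence on the node's ancestors, reaches the threshold. Otherwise it uses the second.

Shen et al. (2019) found experimentally that a chain of such nodes can make up for missing dependencies. We prove a result of this kind for chains whose parameters may vary with position.

**Definition 6** *The chain of length $T\ge n$ is the DAG on binary nodes with edges $H_{t-1}\to H_t$ for $1\le t\le T$ and $E_i\to H_i$ for $1\le i\le n$. Its query is $P(H_T=1\mid\mathbf e)$.*

This DAG reads the evidence in an arbitrary order and reflects nothing about the true model. Still, testing nodes let it evaluate circuits, through the digit encoding of Karloff & Ruzzo (1989).

**Proposition 6** *Consider a Boolean circuit with $s$ binary NAND gates and $m-1$ outputs, of which $\ell(\mathbf e)$ are true on input $\mathbf e$. One can construct in polynomial time a TBN over the chain of length $n+2s+m$ whose query is within $1/m$ of $\ell(\mathbf e)/m$ for all $\mathbf e$.*

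We can therefore train one fixed structure for all data-generating models of bounded pathwidth.

**Theorem 4** *For every $r$, there is a length $T=\exp(\log^{O(1)}(n/\varepsilon))$ with the following property. For every $f\in\mathcal F_r$ and product distribution on hard evidence, one can learn, in time polynomial in $T$, a TBN over the chain of length $T$ whose query has expected error at most $\varepsilon$.*

*In contrast, for even $n$, there is a binary BN of pathwidth at most $3$ on whose query every BN over a chain has error at least $\frac12-3\cdot2^{-n/4}$ under uniform evidence.*

Proposition 6 also shows why Theorem 3 takes the data-generating model to be a BN. A TBN over a chain of polynomial length can compute any pseudorandom function (Goldreich et al., 1986). If such functions exist with subexponential security, then TBN queries cannot be learned in quasi-polynomial time, even when their structure is known.

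## 7. Conclusion

We showed that the query of a BN with bounded pathwidth, and with no hidden parents of evidence nodes, can be learned from sampled labels when none of its structure is known. The result can be represented by a TBN over a fixed chain. The key step was an anti-concentration inequality that depends on width in place of total degree.

The exponent $C$ grows quickly with $r$, so the algorithm is not practical, and we do not know whether polynomial time is possible. Two other questions remain open. One is whether Theorem 1 extends from pathwidth to treewidth. The other is whether posterior queries can be learned when evidence nodes have hidden parents.

## A. Proofs

**Proposition 1** Take a path decomposition with bags of size at most $w+1$, and assign each CPT to a bag that contains its family. Order the evidence nodes by the first bag in which they appear. Let $S$ be a nonempty prefix, and let $\mathbf B$ be the first bag containing its last node.

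Fix an instantiation of $\mathbf B$. The CPTs assigned before $\mathbf B$ then depend on evidence only in $S$, and the other CPTs only on evidence outside $S$. The two groups share no free variable. Hence, the contribution of this instantiation to (1), including the indicators that it agrees with $\mathbf e$, has the form $a(u)b(v)$. There are at most $c^{w+1}$ instantiations, and multi-linear extension preserves this form. □

**Proposition 2** Let $W_i$ be the span of the restrictions $g(\lambda_1,\dots,\lambda_i,\cdot)$, so $1\le\dim W_i\le r$. Among these restrictions, choose a basis of $W_i$ with the largest absolute determinant, which exists by compactness. By Cramer's rule, every restriction has coordinates in $[-1,1]$.

Fixing $\lambda_i$ is a linear map from $W_{i-1}$ to $W_i$. Let $M_i(\lambda_i)$ be its matrix, acting on row vectors and padded with zeros. In a product of consecutive factors, each nonzero row lists the coordinates of a restriction. The entries therefore lie in $[-1,1]$, and the norm is at most $r$. Finally, the basis of $W_0$ is $g$, and the basis of $W_n$ is a value $\kappa$ of $g$. □

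**Proposition 3** Put $\eta=(\varepsilon/m)^a$. If $k=0$, then $\|\Pi([m])\|\le r\eta\le\varepsilon$ for large $a$, and the empty combination suffices. So assume $k\ge1$.

*Cancellation.* Let $R_j=Z_{j+1}P_{j+1}\cdots Z_mP_m$. We claim that for some $b=b(r,c)\ge1$ and every matrix $X$,

$$\|XP_j\|\le b\big(\|XP_jR_j\|+\eta\|X\|\big). \tag{2}$$

Let $P'$ be the best approximation of $P_j$ of rank at most $k$, so $\|P_j-P'\|\le\eta$ and $\|P'\|\le r$. Since $\sigma_k(P_jR_j)\ge c/r$, we have $\sigma_k(P'R_j)\ge c/(2r)$ for large $a$. The row space of $P'$ thus has dimension $k$, and every $x$ in it satisfies $\|xR_j\|\ge c\|x\|/(2r^2)$. Hence, $\|XP'\|\le(2r^2/c)\|XP'R_j\|$. Replacing $P'$ by $P_j$ gives (2).

*A list of sets.* Define

$$\delta=\frac{\varepsilon}{4br^2m},\qquad K_1=\frac1c,\qquad K_{s+1}=\frac{(r+2)K_s^2}{\delta},\qquad K=K_{r^2}.$$

Start with a list that contains only $\emptyset$. In round $j=1,\dots,m$, consider each set $H$ that was listed before the round. Append $H\cup\{j\}$ if $\Pi(H\cup\{j\})$ is at distance more than $\delta/K_s$ from the span of the listed products, where $s$ is the current length of the list.

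A list of length $s$ satisfies, for all coefficients,

$$\sum_H|c_H|\le K_s\Big\|\sum_Hc_H\Pi(H)\Big\|. \tag{3}$$

This holds for $s=1$ because $\|\Pi(\emptyset)\|\ge c$. After an addition, consider a combination of norm $\rho$. Its new coefficient is at most $\rho K_s/\delta$ in absolute value. Its old coefficients therefore have weight at most $K_s(\rho+r\rho K_s/\delta)$. The total is at most $K_{s+1}\rho$, which proves (3).

By (3), the listed products are linearly independent. So the list has at most $r^2$ sets, each with fewer than $r^2$ elements. Since $K$ is bounded by a fixed power of $m/\varepsilon$, we can choose $a$ so that $\eta\le\delta/(3r^2K^2)$ and $2rK\le(m/\varepsilon)^a$.

*Propagation.* We show that after round $j$, there are coefficients on the list such that

$$\Big\|\Pi([j]\cup H')-\sum_Hc_H\Pi(H\cup H')\Big\|\le\frac{j\varepsilon}m\quad\text{for all }H'\subseteq\{j+1,\dots,m\}. \tag{4}$$

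By (3) and the case $H'=\emptyset$, such coefficients have weight at most $2rK_s$, where $s$ is the length of the list.

The claim is trivial for $j=0$. Suppose it holds after round $j-1$, with list length $s$, and apply it to the set $\{j\}\cup H'$. We must replace each set $H\cup\{j\}$ that was not appended.

The product of such a set is within $\delta/K_s$ of a combination of listed products, which has weight at most $2rK$ by (3). All sets involved lie in $[j]$. The difference is therefore $XP_jR_j$ for a matrix $X$ with $\|X\|\le3r^2K$, and (2) gives $\|XP_j\|\le2b\delta/K_s$.

So the same replacement has error at most $2br\delta/K_s$ under every continuation $H'$. The total added error is at most $2rK_s\cdot2br\delta/K_s=\varepsilon/m$. This proves (4), and the case $j=m$ is the proposition. □

The next proof uses the following observation. Take $m$ disjoint subproducts of some $M_B(h)$, and replace each by a matrix within $\varepsilon$ of it, where $rm\varepsilon\le1$. The product changes by at most

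$$r\big((1+r\varepsilon)^m-1\big)\le2r^2m\varepsilon. \tag{5}$$

Indeed, a term of the expansion with $s$ error matrices contains at most $s+1$ uninterrupted products, each of norm at most $r$.

**Proposition 4** Let $\mathrm{vol}_k=\sigma_1\cdots\sigma_k$, with $\mathrm{vol}_0=1$. This is the norm of the $k$-th exterior power, so it is submultiplicative. It is at most $b=r^r$ on every interval product. We prove the following by downward induction on $k$.

> There is a constant $C_k$ such that, for all $L\ge\max(2,\log n)$, every interval $B$ with $\mathbb E\,\mathrm{vol}_k(M_B)\ge e^{-L}$ is $(L^{C_k},e^{-L})$-local with probability at least $1-e^{-L}$.

The case $k=r+1$ is vacuous, and the case $k=0$ gives the proposition. Assume the statement for $k+1$, and let $B$ satisfy the hypothesis for $k$. Put $L'=AL$, where $A$ is a large constant to be chosen last.

*Blocks.* Scan $B$ from the left, and close a block as soon as its expected $\mathrm{vol}_{k+1}$ is below $e^{-L'}$. The last block may remain open. This partition does not depend on $z$ or $y$.

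The induction hypothesis, with parameter $L'$, applies to the open block. It also applies to each closed block without its last position, unless that part is empty. Single positions are $(1,0)$-local. So, with probability at least $1-ne^{-L'}$, every block is $(D',\eta)$-local, where

$$D'=(L')^{C_{k+1}}+1,\qquad\eta=e^{-L'/(2r+2)}\ge re^{-L'}.$$

By Markov's inequality, with probability at least $1-2ne^{-L'/2}$, every closed block has $\mathrm{vol}_{k+1}\le e^{-L'/2}$ under both $z$ and $y$. It then has $\sigma_{k+1}\le\eta$.

*Marks.* Call an interval *weak* for evidence $x$ if its product under $x$ has $\mathrm{vol}_k<1/(4b^2)$. We claim that for random $x$, with probability at least $1-e^{-L}/4$, some $O(L^2)$ positions meet all weak subintervals of $B$.

Scan $B$ again, and close a segment as soon as its expected $\mathrm{vol}_k$ is at most $\frac12$. If $s$ segments are closed, independence and submultiplicativity give $e^{-L}\le b2^{-s}$. Hence, $s=O(L)$. Mark the last position of each closed segment.

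Let $B'$ be the unmarked part of a segment, if that part is nonempty. Its expected volume exceeds $\frac12$, so its volume is at least $\frac14$ with probability at least $1/(4b)$. In that event, no subinterval of $B'$ is weak.

Now scan $B'$, and mark a position whenever it ends a weak interval that began after the previous mark. Every weak interval then contains a mark. The coordinates after a mark are fresh, so the conditional probability of another mark in $B'$ is at most $1-1/(4b)$. A union bound gives $O(L)$ marks in every segment, which proves the claim.

*Runs.* Let $x^*$ agree with $y$ on odd-numbered blocks and with $z$ on even-numbered ones. It has the same distribution as $z$. Apply the claim to both $z$ and $x^*$. For large $A$, all the events above hold together with probability at least $1-e^{-L}$, and we assume that they do.

Set aside the open block and all blocks that contain marks. The other blocks form $O(L^2)$ runs. By setting aside at most two more blocks per run, we may assume that each run begins and ends with an odd block. If $k\ge1$, every subinterval of a run has $\sigma_k\ge1/(4b^3)$ under both $z$ and $x^*$.

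Put $\varepsilon_1=e^{-A_1L}$ for a constant $A_1$. We rewrite the product of a run under $y$ in three steps. A run or stretch that consists of a single block needs no application of Proposition 3.

1. Apply Proposition 3 with the odd blocks under $y$ as the $P_j$. Take the even blocks under $z$ as the $Z_j$, and under $y$ as the $Y_j$. Up to error $\varepsilon_1$, we obtain a combination of weight at most $K_1=e^{O(L)}$, where $K_1\ge1$. Each of its terms follows $x^*$, except on at most $r^2$ even blocks, where it follows $y$.
2. These blocks cut each term into at most $r^2+1$ stretches. Leave the first and last block of each stretch unchanged. Apply Proposition 3 to the rest, with error $\varepsilon_1/K_1$. This time the $P_j$ are the even blocks under $z$, and the $Z_j$ and $Y_j$ are the odd blocks under $z$ and $y$. By (5), the added error is $O(\varepsilon_1)$. The total weight is now at most $K_2=e^{O(L)}$, where $K_2\ge1$. Each term follows $z$, except on $O(1)$ blocks, where it follows $y$.
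3. Replace each of those blocks by its $(D',\eta)$-local combination. By (5), the added error is $O(K_2\eta)$.

The bounds $K_1$ and $K_2$ depend on $A_1$ but not on $A$. So we can take $A$ large enough that $K_2\eta\le\varepsilon_1$, and that $\eta$ is as small as both uses of Proposition 3 require.

Each run, and each block set aside, is then $(O(D'+L),O(\varepsilon_1))$-local. The constant in this error depends only on $r$. Multiplying these $O(L^2)$ combinations and using (5) shows that $B$ is $(L^{O(1)},O(L^2\varepsilon_1))$-local. The error is at most $e^{-L}$ if $A_1$ is large enough. □

**Theorem 1** Number the variables in an order that witnesses the width. Apply Proposition 2, and then Proposition 4 with parameter $4L$. This gives $(D,e^{-4L})$-locality for an integer $D=L^{O(1)}$.

By averaging, there is a fixed $y$ with $|g(y)|\ge e^{-L}$ for which locality fails with probability at most $e^{-3L}$ over $z$. When it holds, some $h$ that differs from $z$ in at most $D$ coordinates satisfies

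$$|g(h)|\ge e^{-D}(e^{-L}-e^{-4L})\ge e^{-D-2L}. \tag{6}$$

We use the inequality of Remez (1936). If a univariate polynomial $p$ has degree at most $r$, then the set of points in $[0,1]$ where $|p|<\theta\max_{[0,1]}|p|$ has length at most $4\theta^{1/r}$.

Fix coordinates $i_1<\dots<i_d$ with $d\le D$. Let $s_j$ be the maximum of $|g|$ when coordinates $i_{j+1},\dots,i_d$ range over $[0,1]$ and all others are as in $z$. Thus $s_d=|g(z)|$.

Condition on all coordinates of $z$ except $z_{i_j}$, and fix the later free coordinates at a maximizer for $s_{j-1}$. This leaves a univariate polynomial $p$ with $\max|p|=s_{j-1}$ and $|p(z_{i_j})|\le s_j$. Therefore,

$$\Pr(s_j<\theta s_{j-1})\le4e^L\theta^{1/r}.$$

There are at most $D(n+1)^D$ choices of the coordinates and of $j$. For some $\theta=e^{-O(DL)}$, the probability that any of these events occurs is at most $e^{-3L}$. Together with (6), this gives $|g(z)|\ge\theta^De^{-D-2L}$ with probability at least $1-2e^{-3L}$. □

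**Proposition 5** Let $S$ be certified by a frame of size $k$ on $(I,J)$, with matrix $G$.

*Thresholds.* Every entry of $G$ has width at most $r$, in the same order as $f$. Ranks are subadditive under sums and submultiplicative under products. So $\det G/r!$ has width at most $r!\,r^r$, degree at most $r$ in each variable, and absolute value at most $1$.

The strength is at least $\theta_k/2$, so $|\det G|\ge\theta_k/4$ with probability at least $\theta_k/(4\,r!)$. Theorem 1 then gives a number $\gamma\le\theta_k$, depending only on $r$, $\tau$ and $\theta_k$, such that

$$\Pr(|\det G|<\gamma)\le\frac{\tau^3}2,\qquad\log\frac1\gamma\le\log^{O(1)}\frac1{\tau\theta_k}.$$

Set $\theta_{k+1}=(c\tau\gamma)^{10}$ for a small constant $c$. Repeating this $r+1$ times gives the stated bound on $\theta_{r+1}$.

*Good points.* Call a point *good* if $|\det G|\ge\gamma$ there, and every frame of size $k+1$ mentioned in Definition 5 has absolute determinant at most $\sqrt{\theta_{k+1}}$ there. There are $O(n^2)$ such frames, each of strength at most $2\theta_{k+1}$. By Markov's inequality, a random point is good with probability at least $1-\tau^3$.

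Extend $G$ to a matrix $F$ with one more row, in which $I$ is not overwritten, and one more column, in which $J$ is not overwritten. Write

$$F=\begin{pmatrix}f&p\\ q&G\end{pmatrix},\qquad U=\begin{pmatrix}p\\ G\end{pmatrix},\qquad R=\begin{pmatrix}q&G\end{pmatrix},\qquad\delta=\frac{\sqrt{\theta_{k+1}}}{\gamma}.$$

Suppose $(u,v)$ is good. Let $u'$ agree with $u$ except possibly at one coordinate $i$, and let $v'$ agree with $v$ except possibly at one coordinate $j$. We claim that

$$F(u',v')=U(u',v)\,G(u,v)^{-1}R(u,v')+O(\delta). \tag{7}$$

By the Schur complement formula, each entry of the difference, multiplied by $\det G(u,v)$, is a determinant of size $k+1$ in values of $f$. Its rows use evidence that agrees with $u$ outside $I\cup\{i\}$. Its columns use evidence that agrees with $v$ outside $J\cup\{j\}$. By multi-linearity, it is a convex combination of determinants of frames on $(I\cup\{i\},J\cup\{j\})$ at $(u,v)$. This proves (7).

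If $k=0$, equation (7) says that $f=O(\delta)$ at good points, and we take $\tilde f=0$. So assume $k\ge1$.

*From pairs to the cut.* Draw $(u^0,v^0)$ and $(u,v)$ independently from $\nu$. Let $u^0,u^1,\dots$ lead to $u$ by changing one coordinate at a time, and define $v^0,v^1,\dots$ similarly. There are at most $n^2$ points $(u^i,v^j)$, each with distribution $\nu$. All of them are good with probability at least $1-\tau$. Assume this, so $\|G^{-1}\|=O(1/\gamma)$ at each of them.

Put $K_i(v')=U(u^i,v')G(u^{i-1},v')^{-1}$. The last $k$ columns of (7) give $K_i(v^j)=K_i(v^{j-1})+O(\delta/\gamma)$. Hence, $K_i(v)=K_i(v^0)+O(n\delta/\gamma)$.

Put $W_i=G(u^i,v^0)^{-1}R(u^i,v)$. Applying (7) with $v'=v$ gives

$$F(u^i,v)=K_i(v)R(u^{i-1},v)+O(\delta)=U(u^i,v^0)W_{i-1}+O(n\delta/\gamma). \tag{8}$$

The last $k$ rows of (8) give $W_i=W_{i-1}+O(n\delta/\gamma^2)$, so $W_i=W_0+O(n^2\delta/\gamma^2)$. For the last $i$, the top left entry of (8) now reads

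$$f(u,v)=p(u,v^0)\,G(u^0,v^0)^{-1}q(u^0,v)+O(n^2\delta/\gamma^2).$$

The error is at most $\tau$ when $c$ is small. By averaging, some fixed $(u^0,v^0)$ achieves this with probability at least $1-\tau$ over $(u,v)$. The main term has rank at most $k$ across $S$. □

**Theorem 2** Estimate each strength by sampling $\lambda$ and averaging labels for each entry of $G(\lambda)$. By Hoeffding's inequality, all estimates are accurate with probability at least $1-\tau$, in time polynomial in $1/(\tau\theta_{r+1})$. Assume that they are.

Let $S^*$ contain the first $\lfloor n/2\rfloor$ variables of an order that witnesses the width of $f$. Consider the frames with $I\subseteq S^*$ and $J\cap S^*=\emptyset$. Those of size $r+1$ have determinant zero, so none is strong. A largest strong frame among them therefore certifies $S^*$.

The algorithm tries every strong frame, of any size $k\le r$ and on any $(I,J)$. For distinct $i\notin J$ and $j\notin I$, it draws an arrow $i\to j$ if some frame of size $k+1$ on $(I\cup\{i\},J\cup\{j\})$ is strong. The cuts certified by the frame are the sets that contain $I$, avoid $J$ and have no outgoing arrow.

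Let $S_0$ be the nodes reachable from $I$, and let $S_1$ be the nodes that cannot reach $J$, where paths may have length zero. If $S_0\subseteq S_1$, start from $S_0$ and add the strongly connected components of $S_1\setminus S_0$ one at a time, successors first. Every set in this sequence is certified.

For a frame that certifies $S^*$, we have $S_0\subseteq S^*\subseteq S_1$. Moreover, each component lies on one side of $S^*$, so it has at most $\lceil n/2\rceil$ nodes. The first set in the sequence with at least $n/4$ nodes then has at most $n/4+\lceil n/2\rceil\le4n/5$ nodes.

The algorithm returns any certified cut it meets with both sides of size at most $4n/5$. This cut is simple by Proposition 5. If it meets none, the estimates were inaccurate, and it returns an arbitrary bisection. □

**Theorem 3** Let $\tau=c\varepsilon/n^5$ for a small constant $c$. Let $\nu$ be the distribution of $(1-\tau)\lambda+\tau\xi$, where $\lambda\sim\mu$ and $\xi$ is uniform on $[0,1]^n$. Its marginal densities are at most $1/\tau$.

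Run the procedure of Section 5.1 with this $\tau$ at every level. Each recursive target lies in $\mathcal F_r$, and its labels can be simulated. Use enough labels that the base case has expected error $O(\tau)$, and that $\mathbb E\max_{a,b}|y_{ab}-f(u^a,v^b)|\le\tau$.

Consider one call, with target $f$, and define $d(u,u')=\mathbb E_v|f(u,v)-f(u',v)|$.

*There is a close neighbor.* Suppose the cut is simple. The functions $\tilde f(u,\cdot)$ lie in a vector space of dimension at most $r$. After clipping to $[0,1]$, they form a class of pseudo-dimension at most $r$. Under any distribution, such a class has an $L_1$ cover of radius $\tau$ and size $K\le e(r+1)(2e/\tau)^r$ (Anthony & Bartlett, 1999, Chapters 11 and 18).

Assign each $u$ to the cover element nearest to $f(u,\cdot)$. The expected distance is at most $3\tau$. The probability that no $u^a$ is assigned to the same element as a random $u$ is at most $K/N$. Otherwise, the first such $u^a$ is distributed as a random point assigned to that element. Take $N=\lceil\max(K/\tau,\tau^{-3})\rceil$. By the triangle inequality,

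$$\mathbb E\min_ad(u,u^a)=O(\tau). \tag{9}$$

This bound also absorbs the probability that the cut is not simple.

*The learner picks a close neighbor.* Let $e'$ bound the expected error of a recursive call, for every target in $\mathcal F_r$. Put $\hat d(u,a)=\frac1N\sum_b|g_b(u)-y_{ab}|$.

The difference $|\hat d(u,a)-d(u,u^a)|$ has three sources: the errors of the $g_b$, the errors of the $y_{ab}$, and the sampling of the $v^b$. The first has a bound that does not depend on $a$. Applying Hoeffding's inequality to the third gives

$$\mathbb E\max_a|\hat d(u,a)-d(u,u^a)|\le e'+\tau+O\big(\sqrt{(\log N)/N}\big)=e'+O(\tau).$$

Together with (9), this gives $\mathbb E\,d(u,u^{a(u)})\le2e'+O(\tau)$.

Given the cut and the points $u^a$, the index $a(u)$ is independent of $v$ and of the calls that produce the $h_a$. Hence, $\mathbb E|h_{a(u)}(v)-f(u^{a(u)},v)|\le e'$. The expected error of the call is thus at most $3e'+O(\tau)$.

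*Total error and time.* The recursion has depth at most $\log_{5/4}n$, so it returns a function $h$ with expected error $O(n^5\tau)$ under $\nu$. Draw one $\xi$ and output $\hat f(\lambda)=h((1-\tau)\lambda+\tau\xi)$. Since $f$ is $1$-Lipschitz in each coordinate, this adds error at most $n\tau$. The total is at most $\varepsilon$ for small $c$.

There are $(2N)^{O(\log n)}$ calls, each taking time $\exp(\log^{O(1)}(1/\tau))$. Evidence values enter only through label probabilities and the interpolations of the base case. Both are Lipschitz, so polylogarithmically many bits of each value suffice. □

**Proposition 6** Write $p_t=P(H_t=1\mid\mathbf e)=\frac12+2^{-t-2}x_t$. For $|c|\le1$, the CPT $\theta_{1|h}=\frac h2+\frac14+2^{-t-2}c$ gives $x_t=x_{t-1}+c$. For $t\le n$, the number $c$ may depend on $e_t$.

For $t>n$, use thresholds $\pi$ and $1-\pi$ for the two parent states. This switches between any two CPTs according to whether $p_{t-1}>\pi$ or $p_{t-1}<\pi$. No ties occur below.

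Number the gates $1,\dots,s$ in topological order. Give weight $4^{-g}$ to each wire entering gate $g$, and weight $4^{-s-1}/m$ to each output wire. Regard the wires leaving unprocessed gates as true. We keep $x$ equal to the total weight of the true wires that do not enter processed gates. The prior of $H_0$ and the first $n$ steps establish this.

When gate $g$ is next, the output wires and the wires into later gates contribute less than $\frac23\,4^{-g}$. We process the gate with two testing nodes.

- If $x>\frac{11}6\,4^{-g}$, both inputs are true. Subtract $2\cdot4^{-g}$ and the weights of the wires leaving $g$.
- If then $x>\frac56\,4^{-g}$, exactly one input is true. Subtract $4^{-g}$.

After the last gate, use one node to divide $p$ by $m$. Now $p=p^{(\ell)}$, where $\ell=\ell(\mathbf e)$ and the numbers $p^{(0)}<\dots<p^{(m-1)}\le1/m$ are known.

For $j=m-1,\dots,1$, add a node that tests whether $p$ exceeds the midpoint of $p^{(j-1)}$ and $p^{(j)}$. If so, it multiplies $1-p$ by $(m-j)/(m-j+1)$. Otherwise, it copies its parent. The test succeeds exactly when $j\le\ell$. So the final value satisfies $1-p=(1-p^{(\ell)})(1-\ell/m)$, and $p$ is within $1/m$ of $\ell/m$. □

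**Theorem 4** Run Theorem 3 with error $\varepsilon/2$, and put $m=\lceil4/\varepsilon\rceil$. On hard evidence, $\min(\lfloor m\hat f\rfloor,m-1)$ is computed in unary by a Boolean circuit of quasi-polynomial size, which can be built from the learner's output. Apply Proposition 6, and pad the chain with nodes that copy their parents. The added error is at most $2/m\le\varepsilon/2$.

For the second claim, let $u$ and $v$ be the two halves of $\mathbf e$, and let $f=\bigoplus_iu_iv_i$. A binary BN that accumulates this sum has pathwidth at most $3$.

Let $h$ be the query of a BN over a chain. Conditioning on $H_{n/2}$ writes $h$ as a sum of two products $a(u)b(v)$, with factors in $[0,1]$. The matrix $(-1)^{f(u,v)}$ has order $2^{n/2}$ and norm $2^{n/4}$, so $|\mathbb E(-1)^fh|\le2\cdot2^{-n/4}$. Since $|f-h|=f+(-1)^fh$ and $\mathbb Ef=\frac12-2^{-n/2-1}$, the claim follows. □
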